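# The tail of the level spacing distribution in critical power-law band matrices with Cauchy disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric Gaussian matrices on an open chain of $N$ sites, with an added Cauchy potential. The hopping amplitudes decay as $1/r$, the critical power for the Anderson transition. For every bandwidth and every positive strength of the potential, we prove that in a fixed energy interval the frequency of level spacings larger than $s/N$ lies between $e^{-Cs}$ and $Ce^{-cs}$. This holds for $1\le s\le cN$, with constants independent of $N$. For large $N$ and $s\le1$ the spacing density is of order $s$. Thus this ensemble has the hybrid Wigner–Poisson form conjectured by Shklovskii et al., and an asymptotics $\exp(-As^{2-\gamma})$ with $\gamma<1$ is excluded for it. The main step is the lower bound. It is obtained by steering the hopping amplitudes, one length scale at a time, so that a spectral gap opens at a bounded entropy cost per level.

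---

The spacings between energy levels distinguish the two phases of a disordered quantum system. In a metal they follow random matrix theory: in the orthogonal class their density $P(s)$ vanishes linearly at small $s$ and has a Gaussian tail [1]. In an insulator the levels form a Poisson process, and $P(s)=e^{-s}$ [2].

Two incompatible answers have been proposed for the transition between these phases. In Refs. [3,4] it was argued that critical levels repel only over a few mean spacings, so that
$$P(s)\propto s\quad(s\ll1),\qquad -\ln P(s)\propto s\quad(s\gg1).\tag{1}$$
Aronov, Kravtsov and Lerner [5] represented the levels as a one-dimensional gas with pair potential $|x|^{-\gamma}$, fitted to the two-level correlations of Ref. [6]. They found instead
$$-\ln P(s)\propto s^{2-\gamma},\qquad 0<\gamma<1.\tag{2}$$

Later theory [7] and most simulations in three dimensions [8] favour (1). There the predicted exponent $2-\gamma$ is close to 1, however, and the two laws are hard to separate. A sharper test is offered by power-law band matrices, whose hopping decays as $r^{-\alpha}$. They are expected to be metallic for $\alpha<1$, insulating for $\alpha>1$, and critical at $\alpha=1$ for every bandwidth [9]. For the critical Gaussian ensemble Cuevas [10] found numerically the form (2), with an exponent growing from 1 to 2 with the bandwidth.

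Exponential tails occur in solvable ensembles that imitate critical statistics [11]. Rigorous results are available for the power-law gas itself [12], for a hierarchical model away from its critical point [13], and for power-law matrices with growing bandwidth [14]. We know of no rigorous determination of the tail in a critical power-law ensemble of fixed bandwidth.

In this Letter we prove (1), up to constants, for critical band matrices in a Cauchy potential. Let $H=V+W$ act on the sites $1,\dots,N$. The matrix $V$ is diagonal, with independent entries of density $\lambda/[\pi(v^2+\lambda^2)]$, $\lambda>0$. The matrix $W$ is real symmetric and independent of $V$. Its entries $W_{xy}$, $x\le y$, are independent centred Gaussians with variances
$$\frac{b_-}{1+|x-y|^2}\le S_{xy}\le\frac{b_+}{1+|x-y|^2},\qquad 0<b_-\le b_+.\tag{3}$$
This includes the usual profile $(1+|x-y|^2/b^2)^{-1}$ for every $b>0$.

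Let $\varepsilon_1<\dots<\varepsilon_N$ be the eigenvalues, and fix a compact interval $J$ of positive length. Define $P_N(s)\,ds$ as $N^{-1}$ times the mean number of adjacent pairs with midpoint in $J$ and $N(\varepsilon_{j+1}-\varepsilon_j)\in ds$. Positive constants $c,C$ depend only on $\lambda$, $b_\pm$ and $J$.

**Theorem.** *(a) For $E\in J$ and $1\le s\le N/2$,*
$$e^{-Cs}\le\mathbb P\big(H\text{ has no eigenvalue in }(E-s/N,\,E+s/N)\big)\le2e^{-cs}.\tag{4}$$
*(b) For $1\le s\le cN$,*
$$e^{-Cs}\le\int_s^\infty P_N(s')\,ds'\le Ce^{-cs}.\tag{5}$$
*(c) For $N\ge C$ and $0<s\le1$, one has $cs\le P_N(s)\le Cs$.*

The total mass of $P_N$ lies between $c$ and 1 for large $N$, so normalizing it changes only the constants. The bounds pass to every limit point of $P_N$ as $N\to\infty$, which is the order of limits used in Ref. [5].

The main assertion is the lower bound in (4). To explain it, fix $E$ and $s$ and put
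$$\xi=\lfloor N/2s\rfloor,\qquad M=N/\xi\le4s,\qquad\mu=\xi\lambda.$$
It suffices to show that $\xi(H-E)$ has no eigenvalue in $(-\frac12,\frac12)$ with probability at least $e^{-CM}$. The chain consists of $M$ blocks of length $\xi$, each with $O(1)$ levels in this window. If the blocks were independent, emptying them would cost $e^{-CM}$. But they are coupled on all scales, and estimates for typical samples do not apply on such an unlikely event. We therefore add the hopping scale by scale. At each scale we shift the new amplitudes so as to expel the levels that have entered the window.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. A matrix has *range* $L$ if its entries vanish for $|x-y|>L$. For a real symmetric $h$, let $G(h)=(h-i)^{-1}$, and let $n(h;a)$ be the number of eigenvalues in $(-a,a)$.

Below, $R$ is a large integer. A quantity is *negligible* if, for every $p$, it is at most $MR^{-p}$ whenever $R\ge R_*(p)$, where $R_*$ does not depend on $N$, $\xi$ or $E$. The construction rests on two statements.

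**Lemma 1 (local repair).** *Let $h=\xi V+K+B$, where $K$ and $B$ are random real symmetric matrices of range $R\xi$. Suppose that $K$ is independent of $V$, has independent entries on and above the diagonal, and satisfies $\mathbb EK_{xy}^2\le b_+\xi^2/|x-y|^2$ for $x\ne y$. The matrix $B$ may depend on $V$ and $K$, and $\|B\|\le\ln R$.*

*Then for $\frac12\le a\le1$ there is a real symmetric function $A$ of $(V,K,B)$, of range $R^{34}\xi$ and norm at most 2, such that*
$$\mathbb E\operatorname{rank}A\le\mathbb En(h;a)+\text{negligible},\qquad \mathbb En(h+A;\,a-1/\ln R)\ \text{ is negligible}.$$

**Lemma 2 (weak noise).** *Let $h=\xi V+K+B$ with $K,B$ real symmetric, $K$ independent of $V$, and $\|B\|\le\ln R$. Let $\Xi$ be real symmetric and independent of $(V,K,B)$. Suppose that its entries on and above the diagonal are independent centred Gaussians, with variances $s_{xy}\le b_+\min(R^{-2},\xi^2/|x-y|^2)$. Then for $\frac12\le a\le1$,*
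$$\mathbb En(h+\Xi;\,a-1/\ln R)\le2\,\mathbb En(h;a)+\text{negligible}.$$

We first derive the lower bound from these lemmas and prove them afterwards. Let $R_0$ be a large constant, and put
$$R_{j+1}=R_j^{34},\qquad L_j=R_j\xi,\qquad\sigma_j=b_-/(4L_j^2).$$
For each pair $x,y$, let $j_0$ be the first index with $|x-y|\le L_{j_0}$. Split $S_{xy}=\sum_{j\ge0}S^{(j)}_{xy}$ by taking $S^{(j)}_{xy}=0$ for $j<j_0$, taking $S^{(j)}_{xy}=\sigma_j$ for $j>j_0$, and assigning the remainder to $j_0$. By (3),
$$S^{(j)}_{xy}\ge\sigma_j\ \text{ for }|x-y|\le L_j,\qquad S^{(j+1)}_{xy}\le b_+\min(L_j^{-2},|x-y|^{-2}).\tag{6}$$
Accordingly $W=\sum_jW^{(j)}$, with independent Gaussian matrices $W^{(j)}$ of range $L_j$.

Put $a_0=1$ and $a_{j+1}=a_j-2/\ln R_j$, so that all $a_j\ge\frac12$. Define
$$h_0=\xi(V-E+W^{(0)}),\qquad h_{j+1}=h_j+A_j+\xi W^{(j+1)}.$$
Here $A_j$ is given by Lemma 1 with $R=R_j$, $a=a_j$ and $B=\sum_{l<j}A_l$. This $B$ has range $L_j$, and $\|B\|+\|A_j\|\le2j+2\le\ln R_j$. Hence both lemmas apply at every step. Since $\mathbb En(h_0;1)\le CM$ by Lemma 3 below, they give, with $p=2400$,
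$$\mathbb En(h_{j+1};a_{j+1})\le MR_j^{-p},\qquad\mathbb E\operatorname{rank}A_0\le CM,\qquad\mathbb E\operatorname{rank}A_{j+1}\le2MR_j^{-p}.\tag{7}$$
Almost surely only finitely many $A_j$ are nonzero, so $h_j$ converges. By Fatou's lemma the limit has no eigenvalue in $(-\frac12,\frac12)$.

This limit is the matrix $\xi(H-E)$ built from $\widetilde W^{(0)}=W^{(0)}$ and $\widetilde W^{(j+1)}=W^{(j+1)}+A_j/\xi$. Let $\mathbb Q$ be the law of $(V,\widetilde W^{(0)},\widetilde W^{(1)},\dots)$, and let $\mathbb P$ be the law of the unshifted sequence. Each $A_j$ is determined by the preceding shifted variables and has range $L_{j+1}$. As usual for adapted Gaussian shifts [15], the chain rule for relative entropy and (6) give
$$\operatorname{Ent}(\mathbb Q\,|\,\mathbb P)\le\sum_{j\ge0}\frac{\mathbb E\|A_j\|_2^2}{2\xi^2\sigma_{j+1}}\le\frac8{b_-}\sum_{j\ge0}R_{j+1}^2\,\mathbb E\operatorname{rank}A_j\le CM.$$
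The last step uses (7) and $R_{j+2}^2=R_j^{2312}$. An event of full $\mathbb Q$-measure has $\mathbb P$-measure at least $e^{-\operatorname{Ent}(\mathbb Q|\mathbb P)}$. This proves the lower bound in (4).

To prove the two lemmas we need some consequences of Cauchy averaging. The resolvent $G(\xi V+K)$ is bounded and holomorphic in each $V_x$ in the lower half-plane. Averaging a polynomial in its entries over $V_x$ therefore replaces $\xi V_x$ by $-i\mu$ [16]. We also use the Ward identity: if $G=(h-i\Gamma)^{-1}$ with $h$ real symmetric and $\Gamma$ positive diagonal, then $G=G^T$ and
$$\operatorname{Im}G=G^*\Gamma G=G\Gamma G^*.\tag{8}$$

**Lemma 3.** *Let $G=G(\xi V+K)$ with $K$ real symmetric and independent of $V$. Let $Z=\sum_yw_yG_{yy}$, where $0\le w_y\le1$ and $\sum_y w_y\le m\xi$ with $m\ge1$. Then $\mathbb E\operatorname{Im}G_{xx}\le1/\mu$, and for $t\ge0$ and $p\ge1$,*
$$\mathbb Ee^{t\operatorname{Im}Z}\le e^{m(e^{2t}-1)/2\lambda},\qquad\mathbb E|Z|^p\le C_pm^p,\qquad\mathbb E\big[|Z|^p\operatorname{Im}G_{xx}\big]\le C_pm^p/\xi.$$

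*Proof.* Fix $K$. By (8), the average of $G_{xx}$ over $V_x$ has modulus at most $1/\mu$. We now use the resampling argument of Ref. [17]. Resampling $V_x$ changes $G$ by a rank-one matrix of norm at most 2, and so changes $Z$ by at most 2. Thus, for increasing $f\ge0$,
$$\mathbb E[f(|Z|)\operatorname{Im}G_{xx}]\le\mu^{-1}\mathbb Ef(|Z|+2),\tag{9}$$
and the same holds with $\operatorname{Im}Z$ in place of $|Z|$. It follows that $\partial_t\mathbb Ee^{t\operatorname{Im}Z}\le(m/\lambda)e^{2t}\,\mathbb Ee^{t\operatorname{Im}Z}$, which gives the first bound.

Taking $t=1/m$ bounds the moments of $\operatorname{Im}Z$. For even $p$ we follow M. Riesz and combine
$$|Z|^p\le2\operatorname{Re}Z^p+C_p(\operatorname{Im}Z)^p,\qquad|\mathbb EZ^p|=|\mathbb EZ|^p\le(m/\lambda)^p.$$
This gives the second bound, and (9) gives the third. ∎

The decay of the hopping as $1/r$ enters through the next lemma. It says that once the hopping is cut off at distance $L$, the resolvent decays on the scale $L$, whatever the bandwidth.

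**Lemma 4.** *Let $K$ be as in Lemma 1, with range $L=R\xi$, and let $G=G(\xi V+K)$. For an interval $I$ of at most $L$ sites and $k\ge0$,*
$$\mathbb E\sum_{x\in I}\ \sum_{y:\,\operatorname{dist}(y,I)\ge kL}|G_{xy}|^2\le CRe^{-ck}.$$

*Proof.* We use the picture of voltage probes and their relation to random phases [18]. Fix $K$. Call a site $x$ *open* if $\xi V_x$ is replaced by $-i\mu$. If $O$ is the set of open sites, the resolvent has the form $G^O=(h^O-i\Gamma)^{-1}$ with $\Gamma=1+\mu1_O$. *Closing* a site means restoring its random potential. This preserves the mean of the resolvent.

Let $\Phi^O(\mathcal A)=\|1_{\mathcal A}\Gamma^{1/2}G^O1_I\|_2^2$ be the flux from $I$ into a set $\mathcal A$. By (8), closing preserves the mean total flux. By Jensen's inequality, closing sites inside $\mathcal A$ cannot decrease the mean flux into the complement of $\mathcal A$. Therefore
$$\text{closing sites inside }\mathcal A\text{ does not increase the mean of }\Phi(\mathcal A).\tag{10}$$

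For a real function $u$ on the sites, put
$$\mathcal D^O(u)=\sum_{x,y}\Gamma_x\Gamma_y|G^O_{xy}|^2(u_x-u_y)^2.$$
Closing a site $z$ does not increase the mean of $\mathcal D$ either. Indeed, let primes denote quantities after closing. Then $G'_{xy}=G^O_{xy}-\tau G^O_{xz}G^O_{zy}$, with a scalar $\tau$ of mean zero. Put $p_y=\Gamma'_y|G^O_{zy}|^2$. Averaging the $(z,z)$ entry of (8) gives $\mathbb E|\tau|^2=\mu/\sum_y p_y$. Consequently
$$\mathbb E\mathcal D'-\mathcal D^O=\frac{\mu}{\sum_y p_y}\sum_{x,y}p_xp_y(u_x-u_y)^2-2\mu\sum_yp_y(u_y-u_z)^2\le0.\tag{11}$$
Moreover, $\|\Gamma^{1/2}G^O\Gamma^{1/2}\|\le1$. So if $[K,u]$ is supported in $O\times O$, then
$$\mathcal D^O(u)=\|\Gamma^{1/2}G^O[K,u]G^O\Gamma^{1/2}\|_2^2\le\mu^{-2}\|[K,u]\|_2^2.\tag{12}$$

For $m$ to the right of $I$, put $T_m=\Phi^{[m,N]}([m,N])$. Split $[m,N]$ into consecutive intervals $I_1,I_2,I_3$. The first two have length $\kappa L$, where the integer $\kappa$ is chosen below. (If $I_3$ is empty, the estimate we need is trivial.)

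For $l=1,2$, let $u_l$ rise linearly from 0 to 1 inside $I_l$, away from its first and last $L$ sites, and be constant elsewhere. Then $[K,u_l]$ is supported in $I_l\times I_l$. The variance bound on $K$ shows that $D_l=\|[K,u_l]\|_2/\mu$ satisfies
$$\mathbb ED_l^2\le C/\kappa.\tag{13}$$

Start with $O=[m,N]$ and $\Psi=G^O1_I$. The imaginary part of the identity $\operatorname{Tr}\Psi^*u_1(h^O-i\Gamma)\Psi=0$ gives
$$\Phi^O(I_2\cup I_3)\le\operatorname{Tr}\Psi^*u_1\Gamma\Psi\le\tfrac12\|[K,u_1]\|\,\|1_{I_1}\Psi\|_2^2\le D_1T_m.$$

Next close $I_2$, and call the resulting resolvent $G'$. Put
$$a=\sqrt\mu\,1_{I_1}G'1_I,\qquad d=1_{I_3}\Gamma^{1/2}G'1_I,\qquad t=\sqrt\mu\,1_{I_3}\Gamma^{1/2}G'1_{I_1}.$$
By (10)–(12), the averages over the potential in $I_2$ satisfy
$$\mathbb E\|a\|_2^2\le T_m,\qquad\mathbb E\|d\|_2^2\le D_1T_m,\qquad\mathbb E\|t\|_2^2\le D_2^2.$$

Finally close $I_1$. The numbers $\zeta_x=(V_x+i\lambda)/(V_x-i\lambda)$ are independent uniform phases. The matrix $r=1+2i\mu\,1_{I_1}G'1_{I_1}$, acting on $I_1$, is a strict contraction by (8). The Woodbury formula gives
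$$T_{m+2\kappa L}=\big\|d+2i\,t(1-\zeta r)^{-1}\zeta a\big\|_2^2.$$
To average this we use a fractional-moment estimate of the type found in Ref. [19]:
$$\mathbb E_\zeta\|t(1-\zeta r)^{-1}\zeta a\|_2^{1/2}\le C\|t\|_2^{1/2}\|a\|_2^{1/2}.\tag{14}$$

To prove (14), multiply $\zeta$ by an independent uniform scalar phase $z$. The function $f(z)=\langle v,(1-z\zeta r)^{-1}v\rangle$ has positive real part in the unit disc, so $|f|^{1/2}\le\sqrt2\operatorname{Re}f^{1/2}$. The mean of $|f|^{1/2}$ on the circle is therefore at most $\sqrt2\,|v|$. Polarization and rescaling give
$$\mathbb E_z|\langle v,(1-z\zeta r)^{-1}v'\rangle|^{1/2}\le C(|v||v'|)^{1/2}.$$
Take $v=t^*g$ and $v'=\zeta ag'$, with independent standard Gaussian vectors $g,g'$. For any matrix $X$, comparison of second and fourth moments gives $\mathbb E|\langle g,Xg'\rangle|^{1/2}\ge c\|X\|_2^{1/2}$. This proves (14).

Altogether, the average over the potential in $I_1\cup I_2$ obeys
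$$\mathbb ET_{m+2\kappa L}^{1/4}\le\big(D_1^{1/4}+CD_2^{1/2}\big)T_m^{1/4}.$$
In successive steps the prefactors depend on disjoint entries of $K$. By (13), their means are at most $\frac12$ for a suitable constant $\kappa$. At the first site to the right of $I$ we have $\mathbb E[T_m\,|\,K]\le L/\mu$.

After $j$ steps, close all remaining sites, and let $X$ be the flux into $[m,N]$. By (10), $\mathbb EX^{1/4}\le C2^{-j}R^{1/4}$. By Lemma 3, $\mathbb EX^2\le CR^2$. Hölder's inequality gives $\mathbb EX\le CR\,2^{-4j/7}$. The sites to the left of $I$ are treated in the same way. ∎

Decay of the resolvent does not yet give Lemma 1. Each level in the window must be pushed either up or down. This choice is a discontinuous function of $h$, and in general it is nonlocal. We make it local by first cutting the chain along almost invariant subspaces, adapting a method developed for almost commuting matrices [20].

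We use the Takagi factorization $r=\Omega\Sigma\Omega^T$ of a complex symmetric matrix, where $\Omega$ is unitary and $\Sigma\ge0$ is diagonal. We call the symmetric unitary matrix $\Omega\Omega^T$ the *unitary part* of $r$. It satisfies $r=\Omega\Omega^T|r|$.

**Lemma 5.** *Let $U$ be a symmetric unitary matrix and $Y$ a diagonal matrix with $0\le Y\le1$. Put $P=1_{Y>0}$ and $P'=1_{Y=1}$. Suppose that $\|[P,U]\|_2\le R^2$ and $\|[Y,U]\|\le\delta:=R^{-30}$. Then there is a real orthogonal projection $\Pi$ with $P'\le\Pi\le P$ and $\|[\Pi,U]\|\le C/R$.*

*Proof.* Put $r=PUP$ and $t=(1-P)UP$. Let $U_1$ be the unitary part of $r$ on the range of $P$. Since $1-|r|^2=t^*t$ there, we have $U_1-r=Xt$ with $\|X\|\le1$. Also $\|tY\|\le\delta$. Using these facts and their transposes, we find $\|[Y,U_1]\|\le3\delta$. The block row $T=(t^*,t^T)$ satisfies $\|YT\|\le2\delta$ and $\|T\|_2^2\le R^4$, and $TT^*$ is real.

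Divide the unit circle into $R$ equal arcs. Let $E_k$ be the corresponding spectral projections of $U_1$, which are real because $U_1$ is symmetric. Put $w=R^{-13}$. By averaging over rotations of the arcs, we can arrange that the spectral projection $E_w$ of the $w$-neighbourhood of their endpoints satisfies $\|E_wT\|_2^2\le R^5w=R^{-8}$.

Smooth the indicator of the $k$th arc inside this neighbourhood, obtaining a function $\chi_k$ with $|\chi_k''|\le Cw^{-2}$. Its Fourier series gives $\|[Y,\chi_k(U_1)]\|\le C\delta w^{-2}$. Hence
$$\|P'E_kT\|\le\|Y\chi_k(U_1)T\|+R^{-4}\le CR^{-4}.$$

Let $F_k\le E_k$ be the spectral projection of $E_kTT^*E_k$ for the eigenvalues above $R^{-4}$. Then $F_k=E_kTZ_k$ with $\|Z_k\|\le R^2$. The real projection $F=\sum_kF_k$ commutes with all the $E_k$. Therefore
$$\|P'F\|\le C/R,\qquad\|(P-F)T\|^2\le R^{-3},\qquad\|[F,U_1]\|\le C/R.$$
For $\Pi^0=P-F$ we have $U\Pi^0=U_1\Pi^0+(1-X)t\Pi^0$. Thus $\|(1-\Pi^0)U\Pi^0\|\le C/R$, and transposition gives $\|[\Pi^0,U]\|\le C/R$.

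Finally, let $\widetilde F$ be the spectral projection of $(1-P')F(1-P')$ above $\frac12$. It lies within $C/R$ of $F$, and $\widetilde F\le P-P'$. Take $\Pi=P-\widetilde F$. ∎

In the proofs of Lemmas 1 and 2 we write $G=G(h)$, $G^0=G(h-B)$ and $\theta=1+\ln R$. The resolvent identity $G=(1-GB)G^0=G^0(1-BG)$ and (8) give the deterministic bounds
$$\operatorname{Im}G_{xx}\le\theta^2\operatorname{Im}G^0_{xx},\qquad|G_{xx}-G^0_{xx}|\le\theta^2\operatorname{Im}G^0_{xx}.\tag{15}$$
They allow us to use estimates for $G^0$, although $B$ depends on the disorder.

*Proof of Lemma 1.* Let $U=1+2iG$, which is symmetric and unitary. Divide the chain into intervals of length $\ell=R^2\xi$. Write $G^0=G^1+G^2$, where $G^1$ is the block tridiagonal part.

The entries of $G^2$ vanish for $|x-y|\le\ell$. Summing the bound of Lemma 4 over intervals of length $R\xi$ therefore gives
$$\mathbb E\|G^2\|_2^2\le CMe^{-cR},\qquad\mathbb E\|[Y,G^2]\|_2^2\le Ce^{-cR}.\tag{16}$$
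The second bound holds when $Y$ is the indicator of a half-line, and hence for any convex combination of such indicators.

For any diagonal $Y$ we have
$$[Y,G]=(1-GB)[Y,G^0](1-BG)-G[Y,B]G.\tag{17}$$
Both $G^1$ and $B$ are block tridiagonal. So if $|Y_x-Y_y|\le\delta|x-y|$, then
$$[Y,U]=\Delta+\Delta',\qquad\|\Delta\|\le C\theta^2\delta\ell,\qquad\|\Delta'\|_2\le2\theta^2\|[Y,G^2]\|_2.\tag{18}$$

*Choice of the cuts.* Put $\Lambda=R^{33}\xi$. For each $j\ge1$ with $2j\Lambda<N$, let $Y_j$ rise linearly from 0 at $2j\Lambda$ to 1 at $(2j+1)\Lambda$, and be constant elsewhere. There are at most $M$ such indices. Put $P_j=1_{Y_j>0}$, and let $z_j$ be the sum of $\operatorname{Im}G^0_{xx}$ over $|x-2j\Lambda|\le2\ell$.

The commutators $[P_j,G^1]$ and $[P_j,B]$ are supported on these sites. By (8), (15) and (17),
$$\|[P_j,U]\|_2^2\le C\theta^4\big(z_j+\|[P_j,G^2]\|_2^2\big).$$
Call $j$ *good* if
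$$z_j\le R^3,\qquad\|[P_j,G^2]\|_2\le1,\qquad\|[Y_j,G^2]\|_2\le R^{-31}.$$
For good $j$, Eq. (18) shows that Lemma 5 applies to $Y_j$, and we let $\Pi_j$ be the resulting projection. For bad $j$ put $\Pi_j=P_j$. All choices can be made measurably.

Lemma 3 gives $\mathbb Ez_j^p\le C_pR^{2p}$ for every $p$. Together with (16), this shows that
$$\mathbb E\sum_{j\text{ bad}}\|[P_j,U]\|_2^2\quad\text{is negligible}.\tag{19}$$

The projections $\Pi_j$ decrease with $j$. Put $\Pi_0=1$, put $\Pi_j=0$ after the last index, and let $Q_j=\Pi_j-\Pi_{j+1}$. The $Q_j$ are mutually orthogonal real projections with sum 1, each supported on an interval of length at most $3\Lambda$. The supports of $Q_j$ and $Q_k$ are more than $\Lambda$ apart if $|j-k|\ge2$.

*Block diagonal approximation.* Write $T\approx T'$ if $T-T'$ is the sum of a matrix of norm at most $C/R$ and a matrix of negligible mean rank. If $\mathbb E\|T\|_2^2$ is negligible, then $T\approx0$, since at most $R^2\|T\|_2^2$ singular values exceed $1/R$. We claim that
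$$U\approx\widehat U:=\sum_jQ_jUQ_j.\tag{20}$$

The adjacent blocks are $Q_{j-1}UQ_j=Q_{j-1}[U,\Pi_j]Q_j$ and their transposes. For different $j$ they have orthogonal ranges and orthogonal domains. Their sum over good $j$ therefore has norm at most $C/R$. Their sum over bad $j$ is controlled by (19).

For the remaining blocks, take the probability density $\nu(t)\propto t^{-4}\sin^4(\Lambda t/4)$. Its Fourier transform is supported in $[-\Lambda,\Lambda]$, and $\int|t|\nu(t)\,dt\le C/\Lambda$. With $\hat x$ the position operator, the matrix
$$U_\nu=\int e^{it\hat x}Ue^{-it\hat x}\nu(t)\,dt$$
has range $\Lambda$. Equations (16) and (18), with $Y=e^{it\hat x}$, show that $U-U_\nu$ is the sum of a matrix of norm at most $C/R$ and one of negligible mean square Hilbert–Schmidt norm. The map $T\mapsto\sum_{|j-k|\ge2}Q_jTQ_k$ annihilates $U_\nu$ and increases each of the two norms by at most a factor 4. This proves (20).

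*The repair.* Let $U'$ be the direct sum of the unitary parts of the blocks of $\widehat U$. By (20), the singular values of $\widehat U$ lie within $C/R$ of 1, apart from a number with negligible mean. Hence $U'\approx U$.

Multiply $U'$ by a phase within $1/R$ of 1, so that 1 is not an eigenvalue. Then $U'=1+2iG(h')$, where $h'$ is real symmetric and commutes with every $Q_j$, and $G(h')\approx G(h)$. Put $a'=a-1/(2\ln R)$ and
$$A=(a'-h')\,1_{(-a',a')}(h').$$
This matrix is real symmetric, with range $3\Lambda$, norm at most 2 and rank $n(h';a')$. By construction, $n(h'+A;a')=0$. Furthermore $G(h+A)\approx G(h'+A)$, because
$$G(h+A)-G(h'+A)=\big(1-G(h+A)A\big)\big(G(h)-G(h')\big)\big(1-AG(h'+A)\big).$$

Now $n(h;a)$ is the number of singular values of $G(h)$ above $(1+a^2)^{-1/2}$. Since $1/R\ll1/\ln R$, Weyl's inequalities for singular values give both assertions of the lemma. ∎

*Proof of Lemma 2.* We let the levels perform a Brownian motion, as in Ref. [21]. Let $\Xi_t$ be the matrix Brownian motion with $\Xi_1=\Xi$. In this proof $G$ and $G^0$ refer to $h_t=h+\Xi_t$, whose eigenvalues and real eigenvectors are $e_j$ and $\psi_j$. Define $\mathcal S(T)=\mathbb E_\Xi[\Xi T\Xi]$. For symmetric $T$,
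$$\mathcal S(T)_{xx}=\sum_ys_{xy}T_{yy},\qquad\mathcal S(T)_{xy}=s_{xy}T_{xy}\quad(x\ne y).$$

Fix a large integer $k_0$, on which the constants in this proof may depend. For $0\le k\le k_0$ put
$$\alpha_k=a-\frac{k}{k_0\ln R},\qquad n_k=\sup_{t\le1}\mathbb En(h_t;\alpha_k).$$
By (15) and Lemma 3, $n_0\le C\theta^2M$. Choose a smooth $0\le\phi\le1$, supported in $I=(-\alpha_k,\alpha_k)$, with $\phi=1$ on $(-\alpha_{k+1},\alpha_{k+1})$ and $|\phi''|\le C\theta^2$. Itô's formula gives
$$\frac d{dt}\mathbb E\operatorname{Tr}\phi(h_t)=\frac12\mathbb E\sum_{j,l}\frac{\phi'(e_j)-\phi'(e_l)}{e_j-e_l}\,c_{jl},\qquad c_{jl}=\mathbb E_\Xi\langle\psi_j,\Xi\psi_l\rangle^2\ge0.$$

The divided difference satisfies
$$\frac{\phi'(e)-\phi'(f)}{e-f}=-\frac{\phi'(e)f}{1+f^2}-\frac{\phi'(f)e}{1+e^2}+O(\theta^2)\Big(\frac{1_I(e)}{1+f^2}+\frac{1_I(f)}{1+e^2}\Big).$$
Since $\operatorname{Re}G=h_t(1+h_t^2)^{-1}$ and $\operatorname{Im}G=(1+h_t^2)^{-1}$, it follows that
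$$\frac d{dt}\mathbb E\operatorname{Tr}\phi(h_t)\le C\theta^2\,\mathbb E\sum_{e_j\in I}|\langle\psi_j,\mathcal S(G)\psi_j\rangle|.\tag{21}$$

To estimate the right side, divide the chain into intervals $I_l$ of length $R\xi$. Put
$$Z_x=\sum_y\frac{R^2s_{xy}}{b_+}G^0_{yy},\qquad Z'_x=\sum_{y\in I_l}G^0_{yy}\quad(x\in I_l).$$
Both are of the form considered in Lemma 3, with $m=CR$. By (15), $|\mathcal S(G)_{xx}|\le C\theta^2R^{-2}|Z_x|$.

On $I_l\times I_{l'}$ we have $s_{xy}\le CR^{-2}(1+|l-l'|)^{-2}$. By the Cauchy–Schwarz inequality, the off-diagonal entries therefore contribute at most $CR^{-2}\sum_l|1_{I_l}\psi|^2\,\|1_{I_l}G\|_2$ to $|\langle\psi,\mathcal S(G)\psi\rangle|$. Using (8) and (15) again, we obtain
$$|\langle\psi,\mathcal S(G)\psi\rangle|\le\sum_x\psi(x)^2\omega_x,\qquad\omega_x=C\theta^2R^{-2}(1+|Z_x|+|Z'_x|).$$

For every $q\ge1$ we have $\omega_x\le R^{-1/2}+R^{(q-1)/2}\omega_x^q$. We also have
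$$\sum_{e_j\in I}\psi_j(x)^2\le2\theta^2\operatorname{Im}G^0_{xx},\qquad\mathbb E[\omega_x^q\operatorname{Im}G^0_{xx}]\le C_q(\theta^2/R)^q/\xi,$$
by (15) and Lemma 3. Taking $q$ large, we see that the right side of (21) is at most $R^{-1/3}n_k$ plus a negligible term. Integration in $t$ gives
$$n_{k+1}\le\mathbb En(h;a)+R^{-1/3}n_k+\text{negligible}.$$
For a given $p$, take $k_0=3p+6$ and iterate. ∎

We turn to the upper bound in (4), which we prove for all $0<s\le N$. For a sign vector $\sigma$ and a real unit vector $v$, the Gaussian variable $\langle v,W\sigma\rangle$ has variance at most $C$. A union bound over $\sigma$ and over a net of vectors $v$ gives $\|W\|_{\infty\to2}\le C\sqrt N$, with probability at least $1-e^{-N}$.

The Pietsch factorization theorem [22] states that any real matrix can be written as $W=TD$, where $D\ge0$ is diagonal, $\operatorname{Tr}D^2=1$ and $\|T\|\le\sqrt{\pi/2}\,\|W\|_{\infty\to2}$. On the above event, the set $O=\{x:D_{xx}^2\le2/N\}$ therefore has $|O|\ge N/2$ and $\|1_OW\|\le C$. Fix $W$ and the potential outside $O$.

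Let $g$ be the inverse of $H-E$ with $V_x$ replaced by $-i\lambda$ on $O$. If this inverse does not exist, a null vector vanishes on $O$. Then $E$ is an eigenvalue of $H$, and there is no gap.

Otherwise $r=1+2i\lambda\,1_Og1_O$ is unitary on $O$. Let $\zeta$ be the diagonal matrix of phases $(V_x+i\lambda)/(V_x-i\lambda)$, $x\in O$. If $\zeta rv=v$ with $v\neq0$, then $gv$ is an eigenvector of $H$ with eigenvalue $E$. Here a site with $\zeta_x=1$, that is $V_x=\infty$, is understood as deleted.

Now rotate $\zeta\to e^{it}\zeta$, so that $\dot V_x=-(V_x^2+\lambda^2)/2\lambda$ on $O$. An eigenvalue $\varepsilon$ within distance 1 of $E$, with normalized eigenvector $\psi$, moves with speed
$$|\dot\varepsilon|\le\frac{\lambda^2+|1_OV\psi|^2}{2\lambda}=\frac{\lambda^2+|1_O(\varepsilon-W)\psi|^2}{2\lambda}\le C_1,$$
where we may take $C_1\ge1$. The resolvent at $E+i$ is continuous when some $V_x$ passes through infinity. Hence $\min(1,\operatorname{dist}(E,\operatorname{spec}H))$ is $C_1$-Lipschitz in $t$. The event in (4) thus forces $\zeta r$ to have no eigenvalue on the arc $\{e^{it}:|t|<s/(C_1N)\}$.

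Let $\mathcal N$ be the number of eigenvalues of $\zeta r$ on this arc, and write $\mathcal N=\sum_{y\in O}m_y$, where $m_y$ is a diagonal entry of the spectral projection. For $n\ge1$, the entry $((\zeta r)^n)_{yy}$ is a polynomial in $\zeta_y$ without constant term. The average of $m_y$ over $\zeta_y$ is therefore $s/(\pi C_1N)$. By interlacing, resampling $\zeta_y$ changes $\mathcal N$ by at most one. So for $0<x<1$,
$$\frac d{dx}\mathbb Ex^{\mathcal N}=\sum_{y\in O}\mathbb E\big[m_yx^{\mathcal N-1}\big]\ge\frac{s}{2\pi C_1}\,\mathbb Ex^{\mathcal N}.$$
Integrating from 0 to 1 gives $\mathbb P(\mathcal N=0)\le e^{-s/2\pi C_1}$. Adding the exceptional probability $e^{-N}$ completes the proof of (a).

Part (b) follows from (a), applied on a slightly larger interval. Consider a spacing longer than $s/N$. Every $E$ within $s/4N$ of its midpoint is the centre of an empty interval of half-width $s/4N$, and these sets of energies are disjoint for different spacings. Integrating the upper bound in (4) over $E$ gives the upper bound in (5).

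Conversely, let $E$ lie in the middle half of $J$, and let $k$ be a large constant. Consider the event that $(E-s/N,E+s/N)$ is empty, while both $(E-2ks/N,E)$ and $(E,E+2ks/N)$ contain levels. Its probability is at least $e^{-Cs}-4e^{-cks}\ge\frac12e^{-Cs}$. On this event $E$ lies in a spacing of length between $2s/N$ and $4ks/N$, whose midpoint is in $J$ if $s\le cN$. Integrating over $E$ gives
$$\int_{2s}^{4ks}P_N(s')\,ds'\ge\frac{|J|}{16ks}\,e^{-Cs},\tag{22}$$
which proves (b).

It remains to treat small spacings. By (3), $W$ contains an independent summand with density proportional to $\exp(-N^2\operatorname{Tr}X^2/2b_-)$. The joint density of the eigenvalues is therefore
$$\prod_{j<l}|\varepsilon_j-\varepsilon_l|\ \exp\Big(-\frac{N^2}{2b_-}\sum_j\varepsilon_j^2\Big)\,F(\varepsilon).$$
The function $F$ is symmetric. It is a positive mixture of exponentials of linear forms, and hence log-convex.

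Place two levels at $E\pm s/2N$ with $E\in J$, and the others at $E+d_l/2N$. The mean number of such pairs, divided by $N$, has intensity
$$s\,e^{-s^2/4b_-}\,\varpi(s)F(s)\,ds\,d\mathfrak m,\qquad\varpi(s)=\prod_l|1-s^2/d_l^2|,\tag{23}$$
where $\mathfrak m$ is a measure on $(E,d)$ that does not depend on $s$. At fixed $(E,d)$ the function $F(s)$ is even and log-convex, so it is nondecreasing for $s\ge0$. The two levels are adjacent exactly when all $|d_l|>s$, and in that case $\varpi(s)\le1$.

Put $z=\sum_l(1+d_l^2)^{-1}$. For fixed $t\ge1$,
$$\int_t^{t+1}\ln|1-s^2/d^2|\,ds\ge-\frac{C_t}{1+d^2}.$$
Jensen's inequality then gives $\int_t^{t+1}\varpi\,ds\ge e^{-C_tz}$. From (23) and the monotonicity of $F$ we obtain
$$\int F(t)\,e^z\,d\mathfrak m\le\frac{C'_t}N\,\mathbb E\sum_{\text{pairs with }t\le s\le t+1}e^{(C_t+1)z}\le C_t''.\tag{24}$$
For the last inequality, cover $J$ by $CN$ intervals of length $1/N$. For the interval centred at $E'$, put $Z=\operatorname{Im}\operatorname{Tr}G(N(H-E'))$. The number of pairs in (24) with midpoint in this interval is at most a constant times $Z^2$, and each has $z\le CZ$. Lemma 3, with $\xi=N$ and $m=1$, bounds all exponential moments of $Z$.

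For $s\le1$, Eqs. (23) and (24) now give $P_N(s)\le s\int F(1)\,d\mathfrak m\le Cs$.

For the lower bound, put $t=4k$. Equation (22) with $s=1$ shows that the integral of $F(t)$ over $\{\min_l|d_l|>2\}$ is at least $c$. By (24), the same is true, with a smaller $c$, on
$$\mathcal G=\{\min_l|d_l|>2,\ z\le z_0\},$$
where $z_0$ is a large constant. Log-convexity gives $F(t)^2\le F(0)F(2t)$. The Cauchy–Schwarz inequality and (24) then yield $\int_{\mathcal G}F(0)\,d\mathfrak m\ge c$. On $\mathcal G$, for $s\le1$, the two levels are adjacent and $\varpi(s)\ge e^{-Cz_0}$. Hence $P_N(s)\ge cs$, and the theorem is proved.

The proof shows why the mechanism behind (2) does not operate in this ensemble. In the plasma model, every pair of levels removed from a gap contributes to its free energy. Here a gap of $s$ mean spacings selects the length $N/s$, and it can be opened in each region of that length at a bounded cost. Stretched exponentials with exponent above 1, such as those fitted in Ref. [10] for $s\lesssim5$, therefore cannot be asymptotic for the ensemble (3) in a Cauchy potential.

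Several questions remain open. We have not shown that $P_N$ converges, or that its tail has a limiting decay rate. The Cauchy potential may be arbitrarily weak, but the proof needs it, and Eq. (11) also uses time-reversal symmetry. The purely Gaussian ensemble simulated in Ref. [10] and the unitary class are thus not covered. Neither is the short-range Anderson model in $d>2$, for which (2) was originally proposed.
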